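# A Short Proof of Wang's Tracking Theorem for Revolute Manipulators With Uncertain Kinematics and Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of Wang's theorem on adaptive task-space tracking with uncertain kinematics and dynamics. The theorem says that the position and velocity errors converge to zero if all joints are revolute and the estimated Jacobian is nonsingular, in the sense that its inverse stays bounded. We use one positive definite Lyapunov function and Taylor's formula. The proof has no case distinction, invokes no stability or convergence lemma, and enlarges the range of the velocity-error weight in the kinematic adaptation law from $[0,1]$ to $[0,\infty)$. It also covers Wang's second controller, for which prismatic joints with bounded displacement are allowed. An example shows that the bound on the inverse, which the original proof also uses, cannot be replaced by invertibility at each instant.

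## I. Introduction

Slotine and Li [1] showed how a manipulator with unknown dynamic parameters can track a trajectory. Cheah, Liu, and Slotine [2], [3] allowed the kinematic parameters to be unknown too, using feedback through the transpose of an estimated Jacobian. Wang [4] kept the torque law of [1] and confined the kinematic adaptation to an outer loop, which separates the two loops. His main result [4, Theorem 1] is the convergence of the task-space position and velocity errors for revolute manipulators with a nonsingular estimated Jacobian. The kinematic adaptation law contains the velocity error with a weight $\beta\in[0,1]$. According to [4, Remark 7], a controller close to the case $\beta=0$ was given earlier by Ma and Huo [5], with a coupled analysis of the two loops.

The proof in [4] first analyzes the dynamic loop. It then builds a quasi-Lyapunov function that contains a running integral and a constant depending on the trajectory. This function weights the position error by $1-\beta$, so the case $\beta=1$ needs a separate argument, based on an input-output theorem for linear systems. Two convergence lemmas then treat the position and the velocity. The quasi-Lyapunov construction is retained in the later work [6], [7], [8], and we know of no simpler published proof for the whole range of $\beta$.

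In this paper, we weight the position error by $1+\beta$. The products of position and velocity errors then cancel identically. The resulting proof has the following features.

1. One positive definite function of the errors handles every $\beta\ge0$. The running integral, the case distinction, and the input-output theorem disappear.
2. One application of Taylor's formula gives both limits, replacing the two convergence lemmas.

Throughout, nonsingularity of the estimated Jacobian means that its inverse is bounded along the motion. The proof in [4] uses the hypothesis in this way when it bounds the joint reference velocity. Section V shows that the theorem is false if only invertibility at each instant is assumed.

The ingredients have precedents. The dynamic part of our function is that of [1]. The weight $1+\beta$ corresponds to the weight $K_p+\alpha K_v$ used for transpose Jacobian control in [2], [3], where the torque law cancels the coupling between the loops. Here the coupling is instead dominated by a weighted sum of the two parts. This is a standard device for cascades, used for example in adaptive visual servoing [9]. The last step is an elementary estimate of Landau–Kolmogorov type, similar to the direct proof of Barbalat's lemma in [10]. Our contribution is to combine these ideas into a direct proof for the controller of [4].

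## II. Kinematics and Dynamics

The joint position $q\in R^n$ and the task-space position $x\in R^n$ are related by

$$x=f(q),\tag{1}$$

$$\dot x=J(q)\dot q,\tag{2}$$

where $J$ is the Jacobian of $f$. We write $|\cdot|$ for the Euclidean norm and the induced matrix norm. Properties 1–4 below are the modeling assumptions of [4].

*Property 1:* There are a constant vector $a_k$ and a regressor $Y_k$, linear in $\xi\in R^n$, such that

$$J(q)\xi=Y_k(q,\xi)a_k.\tag{3}$$

With joint torque $\tau$, the dynamics are

$$M(q)\ddot q+C(q,\dot q)\dot q+g(q)=\tau.\tag{4}$$

*Property 2:* $M(q)=M^T(q)\ge mI$ for some constant $m>0$.

*Property 3:* $\dot M-2C$ is skew-symmetric.

*Property 4:* There are a constant vector $a_d$ and a regressor $Y_d$ such that, for all $\zeta,\eta\in R^n$,

$$M(q)\eta+C(q,\dot q)\zeta+g(q)=Y_d(q,\dot q,\zeta,\eta)a_d.\tag{5}$$

We also record the regularity that [4] uses implicitly. It holds because the model is smooth and periodic in the revolute angles.

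*Property 5:* The functions $J,M,C,g,Y_k,Y_d$ are continuously differentiable. These functions, and the first derivatives of $J$ and $Y_k$, are bounded whenever their arguments other than the revolute angles are bounded.

## III. Adaptive Control

Let $x_d$ be a desired trajectory with $x_d$, $\dot x_d$, $\ddot x_d$ bounded, and let $\hat a_k$, $\hat a_d$ be the parameter estimates. Put

$$\Delta x=x-x_d,\qquad \Delta a_k=\hat a_k-a_k,\qquad \Delta a_d=\hat a_d-a_d.$$

The estimated Jacobian is defined by $\hat J\xi=Y_k(q,\xi)\hat a_k$. A *motion* is a closed-loop solution starting at $t=0$, taken on its maximal interval of existence. If $\ddot x_d$ is discontinuous, the differential equations are understood almost everywhere.

### A. Adaptive Controller I

The first controller of [4] uses the reference velocity, its derivative, and the sliding vector

$$\dot q_r=\hat J^{-1}(\dot x_d-\alpha\Delta x),\tag{6}$$

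$$\ddot q_r=\hat J^{-1}\big(\ddot x_d-\alpha\Delta\dot x-\dot{\hat J}\dot q_r\big),\tag{7}$$

$$s=\dot q-\dot q_r.\tag{8}$$

The torque and the adaptation laws are

$$\tau=-Ks+Y_d(q,\dot q,\dot q_r,\ddot q_r)\hat a_d,\tag{9}$$

$$\dot{\hat a}_d=-\Gamma_dY_d^T(q,\dot q,\dot q_r,\ddot q_r)s,\tag{10}$$

$$\dot{\hat a}_k=\Gamma_kY_k^T(q,\dot q_r)\big[\Delta x+(\beta/\alpha)\Delta\dot x\big].\tag{11}$$

Here $\alpha>0$, and $K,\Gamma_d,\Gamma_k$ are arbitrary symmetric positive definite matrices.

By (2), (3), and (8), we have $\dot x=Js+\hat J\dot q_r-Y_k(q,\dot q_r)\Delta a_k$. With (6), this becomes

$$Y_k(q,\dot q_r)\Delta a_k=Js-\Delta\dot x-\alpha\Delta x.\tag{12}$$

By (4), (5), and (9),

$$M\dot s+Cs=-Ks+Y_d(q,\dot q,\dot q_r,\ddot q_r)\Delta a_d.\tag{13}$$

For $\beta\in[0,1]$, the following result is [4, Theorem 1].

**Theorem 1:** *Let all joints be revolute and let $\beta\ge0$. Every motion under (6)–(11) along which $\hat J^{-1}$ is bounded exists for all $t\ge0$ and satisfies $\Delta x\to0$ and $\Delta\dot x\to0$ as $t\to\infty$.*

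*Proof:* Since $J$ is bounded, there is a constant $c>0$ with $2\alpha cK\ge(1+\beta)J^TJ$ for all $q$. Let $V=V_k+cV_d$, where

$$V_k=\frac{1+\beta}{2}|\Delta x|^2+\frac12\Delta a_k^T\Gamma_k^{-1}\Delta a_k,\qquad V_d=\frac12s^TMs+\frac12\Delta a_d^T\Gamma_d^{-1}\Delta a_d.\tag{14}$$

Equations (10), (13) and Property 3 give $\dot V_d=-s^TKs$. Equations (11) and (12) give

$$\begin{aligned}
\dot V_k&=(1+\beta)\Delta x^T\Delta\dot x+\Big[\Delta x+\frac\beta\alpha\Delta\dot x\Big]^T(Js-\Delta\dot x-\alpha\Delta x)\\
&=\Delta x^T(Js-\alpha\Delta x)+\frac\beta\alpha\Delta\dot x^T(Js-\Delta\dot x)\\
&\le\frac{1+\beta}{2\alpha}|Js|^2-\frac\alpha2|\Delta x|^2-\frac\beta{2\alpha}|\Delta\dot x|^2.
\end{aligned}\tag{15}$$

The last line is $2u^T(Js-u)\le|Js|^2-|u|^2$, applied with $u=\alpha\Delta x$ and $u=\Delta\dot x$. By the choice of $c$,

$$\dot V\le-\frac\alpha2|\Delta x|^2-\frac\beta{2\alpha}|\Delta\dot x|^2.\tag{16}$$

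Hence $\Delta x,s,\hat a_k,\hat a_d$ are bounded, and $\Delta x$ is square-integrable.

Equations (6), (8), (2), (11), (7), (9), (4), read in this order, determine $\dot q_r,\dot q,\Delta\dot x,\dot{\hat a}_k,\ddot q_r,\tau,\ddot q$. Each is bounded in turn, by Property 5 and the bounds on $\hat J^{-1}$, $M^{-1}$, $\dot x_d$, $\ddot x_d$. The state can thus neither escape nor approach $\det\hat J=0$ in finite time, so the motion exists for all $t\ge0$. Moreover, $\Delta\ddot x=J\ddot q+\dot J\dot q-\ddot x_d$ is bounded in norm by a constant $B$.

Fix $h>0$. For $t\ge h$ and $|r|\le h$, Taylor's formula gives

$$|\Delta x(t)+r\Delta\dot x(t)|\le|\Delta x(t+r)|+Bh^2/2.$$

Square this, use $(a+b)^2\le2a^2+2b^2$, and average over $r\in[-h,h]$. The mixed term on the left is odd in $r$, so

$$|\Delta x(t)|^2+\frac{h^2}{3}|\Delta\dot x(t)|^2\le\frac1h\int_{t-h}^{t+h}|\Delta x(r)|^2dr+\frac{B^2h^4}{2}.\tag{17}$$

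The integral tends to zero as $t\to\infty$, because $\Delta x$ is square-integrable. Therefore $\limsup|\Delta x|^2\le B^2h^4/2$ and $\limsup|\Delta\dot x|^2\le3B^2h^2/2$. Letting $h\to0$ completes the proof. ∎

*Remark 1:* The constant $c$ appears only in the analysis and places no condition on the gains. The Slotine–Li identity for $\dot V_d$ and the boundedness check are common to this proof and that of [4]. Computation (15) replaces the quasi-Lyapunov construction, the splitting and re-expansion of $|Js|^2$, and the separate treatment of $\beta=1$. Estimate (17) replaces the two convergence lemmas.

*Remark 2:* The separation of the loops remains visible, since (15) does not use the torque law. Keep the hypotheses of Theorem 1, but replace (9), (10) by any joint servo that makes $s$ square-integrable and $s,\dot s$ bounded on $[0,\infty)$. Integrating (15) shows that $V_k$ is bounded and $\Delta x$ is square-integrable. Then $\ddot q=\ddot q_r+\dot s$ is bounded, and (17) again gives both limits.

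### B. Adaptive Controller II

The second controller of [4] keeps (8)–(10) and replaces (6) and (11) by

$$\dot q_r=\hat J^{-1}\dot x_d-\alpha\hat J^T\Delta x,\qquad \dot{\hat a}_k=\Gamma_kY_k^T(q,\dot q)\Delta x.\tag{18}$$

Correspondingly, (7) is replaced by

$$\ddot q_r=\hat J^{-1}\big(\ddot x_d-\dot{\hat J}\hat J^{-1}\dot x_d\big)-\alpha\dot{\hat J}^T\Delta x-\alpha\hat J^T\Delta\dot x.\tag{19}$$

Since $\dot x=\hat J(\dot q_r+s)-Y_k(q,\dot q)\Delta a_k$, the error equation is

$$Y_k(q,\dot q)\Delta a_k=\hat J\big(s-\alpha\hat J^T\Delta x\big)-\Delta\dot x.\tag{20}$$

**Theorem 2:** *Consider a motion under (8)–(10) and (18) along which $\hat J^{-1}$ and the prismatic coordinates, if any, are bounded. Then the motion exists for all $t\ge0$, and $\Delta x\to0$ and $\Delta\dot x\to0$ as $t\to\infty$.*

*Proof:* Take $V=V_k+cV_d$ from (14), with $\beta=0$ and $2\alpha cK\ge I$. With $w=\hat J^T\Delta x$, equations (18) and (20) give

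$$\dot V=w^T(s-\alpha w)-cs^TKs\le-\frac\alpha2|w|^2.\tag{21}$$

Hence $\Delta x,s,\hat a_k,\hat a_d$ are bounded, and $\Delta x=\hat J^{-T}w$ is square-integrable. The argument following (16) now applies, with (18), (19) in place of (6), (11), (7). ∎

*Remark 3:* The bound on the prismatic coordinates is not written in [4, Theorem 2]. The proof there refers back to that of [4, Theorem 1], which needs the model functions to be bounded, so we have made this condition explicit.

The condition is automatic if $x$ is the Cartesian position of a serial arm and $J^{-1}$ stays bounded, that is, if the arm stays away from singularities as in [4, Remark 4]. To see this, split $q=(\theta,p)$ into revolute and prismatic coordinates. Then $f(q)=f_0(\theta)+F(\theta)p$ with $f_0$ bounded, so $(0,p)=J^{-1}(x-f_0(\theta))$. Finally, $x$ is bounded by (21), which uses no bound on $p$.

## IV. Performance of the System

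Inequality (16) was obtained without any bound on $\hat J^{-1}$. For a revolute manipulator under the first controller, it therefore gives, as long as the motion exists,

$$(1+\beta)|\Delta x(t)|^2+|\Gamma_k^{-1/2}\Delta a_k(t)|^2+\int_0^t\Big(\alpha|\Delta x|^2+\frac\beta\alpha|\Delta\dot x|^2\Big)dr\le2V(0).\tag{22}$$

This bounds the transient by the initial errors. When they are small, it also verifies the hypothesis on $\hat J$.

**Theorem 3:** *Let all joints be revolute and let $\beta\ge0$. Suppose that $\rho,\sigma,L>0$ satisfy the following conditions.*

- *The least singular value of $J(q)$ is at least $\sigma$ whenever $|f(q)-x_d(t)|\le\rho$ for some $t\ge0$.*
- *For all $q$ and $\xi$, $|Y_k(q,\xi)\Gamma_k^{1/2}|\le L|\xi|$.*

*If a motion under (6)–(11) has $\sqrt{2V(0)}<\min\{\rho\sqrt{1+\beta},\ \sigma/L\}$, then $\hat J^{-1}$ is bounded along it, and $\Delta x\to0$ and $\Delta\dot x\to0$.*

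*Proof:* By (22), $|\Delta x|\le\rho$ and $|\hat J-J|\le L\sqrt{2V(0)}$. The least singular value of $\hat J$ is thus at least $\sigma-L\sqrt{2V(0)}>0$, and Theorem 1 applies. ∎

*Remark 4:* Following [11], Wang [4, Sec. IV] also considers the gain $K=\lambda_c\hat M(q)$, where $\lambda_c>0$ and $\hat M$ is the estimated inertia. With $Y_d^*=Y_d(q,\dot q,\dot q_r,\ddot q_r-\lambda_cs)$, this variant is

$$\tau=Y_d^*\hat a_d,\qquad \dot{\hat a}_d=-\Gamma_dY_d^{*T}s.$$

Then (13) holds with $\lambda_cM$ and $Y_d^*$ in place of $K$ and $Y_d$. Since $\lambda_cM\ge\lambda_cmI$, Theorem 1 and its proof carry over.

## V. An Example

We construct an exact motion under the first controller for which $\hat J$ is invertible at every instant, yet $\Delta\dot x$ does not converge.

Take one revolute link with $\ddot q=\tau$ and $x=\sin q$. Thus $a_k=a_d=1$, $Y_k(q,\xi)=\xi\cos q$, and $Y_d(q,\dot q,\zeta,\eta)=\eta$. Choose $\alpha=10$, $\beta=0$, and $K=\Gamma_k=\Gamma_d=1$. With $\varepsilon=0.01$, define

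$$y(t)=\varepsilon e^{-t}(2+\sin e^t),\qquad \delta(t)=20\int_t^\infty y^2dr-y^2(t).$$

Since $\varepsilon e^{-t}\le y\le3\varepsilon e^{-t}$, we have $\varepsilon^2e^{-2t}\le\delta\le90\varepsilon^2e^{-2t}$. Also,

$$\dot y=\varepsilon\cos e^t-y,\qquad \dot\delta=-2y(\dot y+10y).$$

Now set

$$v=\frac{\dot y+10y}{\sqrt{1+\delta}},\qquad \hat a_k=1-\sqrt{1+\delta},\qquad x_d=-\int_t^\infty(\hat a_kv+10y)\,dr,\qquad x=x_d+y.$$

Differentiation gives

$$\dot{\hat a}_k=vy,\qquad \dot x_d-10y=\hat a_kv,\qquad \dot x=v.\tag{23}$$

We have $|v|\le28\varepsilon$, $\dot v=O(e^t)$, and $0<-\hat a_k\le45\varepsilon^2e^{-2t}$. Hence $x_d$, $\dot x_d$, and $\ddot x_d=v^2y+\hat a_k\dot v+10\dot y$ are bounded. Furthermore, $|x|\le33\varepsilon+630\varepsilon^3<1/2$.

Put $q=\arcsin x$ and $\hat a_d\equiv1$. Then $\hat J=\hat a_k\cos q$ never vanishes. By (23), the reference velocity (6) equals $v/\cos q=\dot q$, so $s\equiv0$. The torque (9) is then $\ddot q_r=\ddot q$, so (4) and (10) hold. The first equation of (23) is (11).

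This is therefore a closed-loop motion, and $\Delta\dot x=\varepsilon\cos e^t-y$ has no limit. A related drift of the estimate toward singularity, for a transpose Jacobian regulator, is discussed by Henshaw [12, Remark 1].

## VI. Conclusion and Discussion

For revolute manipulators whose estimated Jacobian has a bounded inverse, Wang's tracking theorem follows from the cancellation in (15) and the Taylor estimate (17). The argument holds for every $\beta\ge0$ and all positive definite gains. The same function treats the second controller when the prismatic displacements are bounded.

The condition on $\hat J^{-1}$ remains a hypothesis on the motion, as it is in [4]. Section V shows that it cannot be weakened to pointwise invertibility. Theorem 3 verifies it when the initial errors are small and the desired trajectory stays away from singularities.

## References

[1] J.-J. E. Slotine and W. Li, "On the adaptive control of robot manipulators," *Int. J. Robotics Research*, vol. 6, no. 3, pp. 49–59, 1987.

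[2] C. C. Cheah, C. Liu, and J.-J. E. Slotine, "Adaptive tracking control for robots with unknown kinematic and dynamic properties," *Int. J. Robotics Research*, vol. 25, no. 3, pp. 283–296, 2006.

[3] C. C. Cheah, C. Liu, and J.-J. E. Slotine, "Adaptive Jacobian tracking control of robots with uncertainties in kinematic, dynamic and actuator models," *IEEE Trans. Automatic Control*, vol. 51, no. 6, pp. 1024–1029, 2006.

[4] H. Wang, "Adaptive control of robot manipulators with uncertain kinematics and dynamics," *IEEE Trans. Automatic Control*, vol. 62, no. 2, pp. 948–954, 2017; arXiv:1403.5204.

[5] B. Ma and W. Huo, "Adaptive control of space robot system with an attitude controlled base," in *Proc. IEEE Int. Conf. Robotics and Automation*, 1995, pp. 1265–1270.

[6] H. Wang, "Passivity-based adaptive control for visually servoed robotic systems," arXiv:1506.08762.

[7] H. Wang, W. Ren, C. C. Cheah, Y. Xie, and S. Lyu, "Dynamic modularity approach to adaptive inner/outer loop control of robotic systems," arXiv:1603.05557.

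[8] H. Wang and Y. Xie, "Task-space consensus of networked robotic systems: Separation and manipulability," arXiv:1702.06265.

[9] L. Hsu, R. R. Costa, and F. Lizarralde, "Lyapunov/passivity-based adaptive control of relative degree two MIMO systems with an application to visual servoing," *IEEE Trans. Automatic Control*, vol. 52, no. 2, pp. 364–371, 2007.

[10] B. Farkas and S.-A. Wegner, "Variations on Barbălat's lemma," *Amer. Math. Monthly*, vol. 123, no. 8, pp. 825–830, 2016; arXiv:1411.1611.

[11] J.-J. E. Slotine and W. Li, "Composite adaptive control of robot manipulators," *Automatica*, vol. 25, no. 4, pp. 509–519, 1989.

[12] C. G. Henshaw, "Force/torque-based kinematic adaptation for robotic manipulation tasks," arXiv:2608.21592, 2026.
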